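\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\CMY}{\ensuremath{\mathit{CMY}}}
\newcommand{\LJ}{\ensuremath{\mathit{LrnJmp}}}
\newcommand{\Watch}{\ensuremath{\mathit{Watch}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Instance-Optimal Learning Based Distributed Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Distributed Tracking} (DT) problem, items arrive at $k$ players, and a coordinator must detect the arrival of the $N$-th item using few messages. Wu, Gan and Zhang (KDD 2020) considered items drawn independently from an unknown distribution $\mu$ over the players. They showed that $O(k\log\log\frac{N}{k\ln(k/\delta)}+k\log\log\frac k\delta)$ messages suffice with probability $1-\delta$. We improve this to
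\[
O\Big(k\log\log\frac{4N}{k}+k\log\Big(2+\frac{\min\{N,\ln(1/\delta)\}}{k}\Big)\Big)
\]
and prove a lower bound that matches it for all $N\ge k\ge2$ and $\delta\le1/2$. Our algorithm is deterministic, never errs, and is given neither $\mu$ nor $\delta$. It is also \emph{instance-optimal}: for every $\mu$, its expected cost is within a constant factor of that of the best error-free algorithm designed for $\mu$. We give this cost in closed form, and extend the formula, the algorithm and the lower bound to every error probability below an absolute constant.
\end{abstract}

\section{Introduction}

An algorithm that learns the distribution of its input can often beat the worst-case bounds for its problem. Wu, Gan and Zhang~\cite{WGZ20} demonstrated this for \emph{Distributed Tracking} (DT), one of the basic tasks in distributed monitoring~\cite{CMY11}. Their bound is the same for all distributions, and it comes without a lower bound. In this paper we determine, up to a constant factor and for each distribution separately, how much communication the problem needs.

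\head{The DT problem setting.}
Each of $k$ players is connected to a coordinator by a two-way channel. Items arrive one by one, each at a single player. The coordinator is given a threshold $N$. An algorithm \emph{errs} unless the coordinator first raises an alarm exactly at the $N$-th item. Its \emph{cost} is the number of messages, of $O(1)$ words each, that are exchanged until that item has been processed.

We use the standard conventions of the model, as spelled out in~\cite[Sections 1.1 and 2.2]{HYZ19}. Communication is instantaneous, and a broadcast counts as $k$ messages. Apart from an optional initial exchange, a party acts only on receiving an item or a message. Its action depends on its own history and on random bits. There is no clock to consult, since the gaps between arrivals are arbitrary.

\head{The known bounds.}
The $\CMY$ algorithm of Cormode, Muthukrishnan and Yi~\cite{CMY11} spends $O(k)$ messages to halve the \emph{remainder} $R$, the number of items still to come. Its total cost is $O(k\log(2+N/k))$. Wu et al.\ do better under the following assumption, which we adopt.

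\begin{assumption}\label{as:iid}
The items are independent, and each goes to Player $i$ with probability $\mu_i$.
\end{assumption}

They estimate $\mu$, predict how many items each player will receive, and so reduce $R$ to $O(\sqrt{kR\ln(k/\delta)})$ with $O(k)$ messages. Their algorithms never err, and with probability $1-\delta$ cost
\begin{equation}\label{eq:old}
O\Big(k\log\log\frac{N}{k\ln(k/\delta)}+k\log\log\frac k\delta\Big).
\end{equation}

\head{A running example.}
Let $N=k^2$, and consider algorithms that never err. For $\delta=e^{-k}$, Expression~\eqref{eq:old} has order $k\log k$, which $\CMY$ already guarantees. We will see that $O(k\log\log k)$ messages suffice at this confidence, and that the uniform distribution requires this many even on average. Now let $\mu_i$ be proportional to $i^{-2}$. A constant fraction of the players still receive items, but most of them receive none near the end. An algorithm that stops talking to these players has expected cost $O(k)$.

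\head{The complexity of a distribution.}
For the analysis only, number the players so that $\mu_1\ge\dots\ge\mu_k$. We write $\log$ for $\log_2$, and $\log^+x=\log\max\{1,x\}$. Let $d$ be the number of distinct players among the $N$ items, and let $D=\E[d]=\sum_i(1-(1-\mu_i)^N)$. For $\Lambda\ge1$ define
\begin{equation}\label{eq:phi}
\Phi(\Lambda)=D+\sum_{i=2}^k\log^+\frac{\log(N/\Lambda)}{\log\max\{2,\,1/(\Lambda\mu_i)\}},
\end{equation}
where a term with $\mu_i=0$ is zero. We denote the permitted error probability by $\eta$ and set $L=\ln(1/\eta)$, with $L=\infty$ for $\eta=0$. For $N\ge k\ge2$ and $0<\delta\le1/2$, let
\begin{equation}\label{eq:gamma}
\Gamma(\delta)=k\log\log\frac{4N}{k}+k\log\Big(2+\frac{\min\{N,\ln(1/\delta)\}}{k}\Big).
\end{equation}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}\hline
\textbf{Notation}&\textbf{Meaning}\\\hline
$R$& the remainder: $N$ minus the number of items so far\\
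$d$, $D$& the number of players that receive an item, and its expectation\\
$\delta$& the probability of exceeding a cost bound\\
$\eta$, $L$& the error probability, and $\ln(1/\eta)$\\
$q$, $Q$& the capacity of a round, and of the last round of a phase\\\hline
\end{tabular}
\caption{Main notation}
\end{table}

\head{Our contributions.}
All hidden constants are absolute.
\begin{itemize}[leftmargin=*]
\item First, we give a deterministic, error-free algorithm that costs $O(\Gamma(\delta))$ with probability $1-\delta$, for all $\mu$ and $\delta$ at once (Theorem~\ref{thm:tail}). This bound is never worse than~\eqref{eq:old}. For $N=k\log k$ and constant $\delta$, it is $k\log\log\log k$ in place of $k\log\log k$. Lowering $\delta$ to $e^{-k}$ does not change its order. We prove that $\Gamma(\delta)$ is optimal (Theorem~\ref{thm:taillower}).
\item Second, the same algorithm has expected cost $O(\Phi(D))$. If error probability $\eta$ is permitted, a randomized version has expected cost $O(\Phi(\min\{D,L\}))$ (Theorem~\ref{thm:mean}). Its error guarantee and the $\CMY$ cost bound hold on every input sequence.
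\item Third, for \emph{every} $\mu$, $N$ and $0\le\eta\le e^{-30}$, any algorithm needs $\Omega(\Phi(\min\{D,L\}))$ messages, even if it knows $\mu$ (Theorem~\ref{thm:lower}). Knowing the distribution therefore saves at most a constant factor.
\item Finally, we obtain the optimal expected cost for the worst distribution at each such $\eta$ (Corollary~\ref{cor:minimax}). It is $\Theta(k\log\log(4N/k))$ for $\eta=0$, and $\Theta(k\log(2\log_kN))$ for $e^{-\sqrt k}\le\eta\le e^{-30}$.
\end{itemize}

\section{Related Work}

The closest work is~\cite{WGZ20}, and we know of no later improvement of~\eqref{eq:old}, nor of a lower bound under Assumption~\ref{as:iid}. Two components of our algorithm come from that paper: learning $\mu$ during a $\CMY$ round, and the \emph{dynamic slacks}, which apply $\CMY$ to the excess of the counters over predicted base values. We add a mechanism that ignores inactive players. We also bound the total prediction error directly, whereas~\cite{WGZ20} uses one confidence interval per player.

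On worst-case inputs, the $\CMY$ bound is optimal for deterministic algorithms~\cite{CMY11}. That proof, like the lower bounds in~\cite{HYZ19}, examines how many items a player can absorb before it speaks. Our lower bounds start from the same quantity, and the second term of $\Gamma(\delta)$ is obtained by estimating the probability that a random input imitates such an adversary.

Reporting a random sample of the items is a standard way to count approximately~\cite{CMY11,HYZ19}. Randomization has also been used for exact threshold detection in networks, by Emek and Korman~\cite{EK10} and by Kim and Park~\cite{KP20}. The latter report $O(k\log_k(N/k))$ messages with a small failure probability. Our sampling jump is this known idea. Combining it with prediction makes the dependence on $\log_kN$ logarithmic.

Continuous approximate counting has been studied under adaptive adversaries~\cite{CSS26} and for randomly ordered increments and decrements~\cite{LRV12}. Those results do not concern the exact moment at which a threshold is reached.

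\section{An Algorithm Framework}

We first describe a framework whose cost depends only on the players that actually receive items. It proceeds in \emph{rounds}, each with a \emph{capacity} $q$. All players begin a round \emph{asleep}. A sleeping player that receives an item wakes up and informs the coordinator. It is sent the current instructions, and then processes the item. If a $(q+1)$-st player wakes up, the round is \emph{aborted} at that item. A round that ends in any other way is \emph{completed}.

\begin{algorithm}[ht]
\caption{The capacity-doubling framework}\label{alg:frame}
\begin{algorithmic}[1]
\State $R\gets N$ and $q\gets1$.
\State Run a round with remainder $R$ and capacity $q$.
\State Collect the counts of the awake players, subtract their sum from $R$, and put them to sleep.
\State If $R\le0$, raise the alarm and halt.
\State Set $q\gets2q$ if the round was aborted, and $q\gets1$ otherwise. Go to Line 2.
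\end{algorithmic}
\end{algorithm}

\head{Round characteristics.}
Every round consumes at least one item. We design the rounds to have three further properties.
\begin{itemize}[leftmargin=*]
\item \textbf{Property 1:} a round costs $O(q)$ messages.
\item \textbf{Property 2:} a completed round consumes at least $R/2$ items, and exactly $R$ if $q=1$.
\item \textbf{Property 3:} a round ends no later than its $R$-th item.
\end{itemize}
The first two will always hold. If the third holds in every round, the alarm is on time.

\head{Communication cost expression.}
A \emph{phase} is a maximal run of rounds with capacities $1,2,4,\dots,Q$. We call $Q$ the capacity of the phase. Let $d'(R)$ be the number of players \emph{other than Player 1} that receive one of the items $N-R+1,\dots,N$.

\begin{lemma}\label{lem:phase}
Suppose that Properties 1 and 2 hold.
\begin{enumerate}[label=(\alph*)]
\item A phase that starts at remainder $R$ costs $O(Q)$ and leaves remainder at most $R/2$. Either it is the final phase and $Q=1$, or $Q\le2d'(R)$. In both cases $Q\le2\min\{d,R\}$.
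\item For any $r>0$ and $a\ge d$, the phases that start at remainder at most $r$ have total cost $O(\min\{r,\,a\log(2+r/a)\})$.
\end{enumerate}
\end{lemma}

Proofs omitted from the main text, including this one, are in Appendix~\ref{app}.

\head{Watching the excess.}
Our basic step, $\Watch(b,B)$, is the dynamic slack rule of~\cite{WGZ20} with $q$ in place of $k$. It takes integer bases $b_i\ge0$, which are zero for sleeping players, and an integer budget $B\ge1$. Let $y_i$ count the items of Player $i$ since the call began, and set
\[
s=\lceil B/(2q)\rceil,\qquad \ell=\lceil B/(2s)\rceil\le q.
\]
Player $i$ sends a notification whenever $(y_i-b_i)^+$ reaches a new positive multiple of $s$. The call returns at the $\ell$-th notification.

\begin{lemma}\label{lem:watch}
Let $H=\sum_i(y_i-b_i)^+$. As long as the call has neither returned nor been aborted, $H<B$. When it returns, $B/2\le H\le B$.
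\end{lemma}
\begin{proof}
While the call runs, at most $q$ players are awake and at most $\ell-1$ notifications have been sent. So $H\le(\ell-1)s+q(s-1)<B/2+B/2$. One item raises the integer $H$ by at most one. On return, $H\ge\ell s\ge B/2$.
\end{proof}

\section{Learning Based Tracking}

Inserting Algorithm~\ref{alg:round} into the framework gives our algorithm $\LJ(\eta)$, for $0\le\eta\le1/e$. A round learns from at least half of the remaining items. It then tries to \emph{jump} over all but about $\Delta$ of the others.

\begin{algorithm}[ht]
\caption{A round of $\LJ(\eta)$ with remainder $R$ and capacity $q$}\label{alg:round}
\begin{algorithmic}[1]
\State If $q=1$, let the awake player report its $R$-th item, and complete the round then.
\State \textbf{Learning:} run $\Watch(0,R)$. Collect the counts $c_i$ of the awake players; $w\gets\sum_ic_i$.
\State $\epsilon\gets(\min\{q/R,\,L/q\})^{1/4}$, \ $\Delta\gets\lceil16\epsilon R\rceil$, \ $t\gets R-w-\Delta$.
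\If{$t\ge1$ and $q^2\le LR$}
\State \textbf{Prediction jump:} run $\Watch(b,\Delta)$ with $b_i=\lfloor tc_i/w\rfloor$.
\ElsIf{$t\ge1$}
\State \textbf{Sampling jump:} report each new item independently with probability $\min\{q,t\}/t$,
\Statex\hspace{\algorithmicindent}until $\min\{q,t\}$ reports have been sent.
\EndIf
\State Complete the round.
\end{algorithmic}
\end{algorithm}

Only awake players are contacted, and each step has at most $q$ notifications or reports. This gives Property 1. Lemma~\ref{lem:watch} gives $R/2\le w\le R$, and hence Property 2. Whenever a jump takes place, we thus have
\begin{equation}\label{eq:jump}
t+\Delta=R-w\le R/2\le w\qquad\text{and}\qquad\epsilon<1/32.
\end{equation}
A prediction jump that is still running has consumed at most $\sum_ib_i+H<t+\Delta$ items. Therefore only a sampling jump can violate Property 3. We call such a round \emph{late}.

\subsection{Tracking without Error}

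For $\eta=0$ there are no sampling jumps, and we have the following theorem.

\begin{theorem}\label{thm:tail}
$\LJ(0)$ is deterministic and never errs. For every $\mu$, all $N\ge k\ge2$ and all $0<\delta\le1/2$, its cost is $O(\Gamma(\delta))$ with probability at least $1-\delta$.
\end{theorem}

The proof rests on the answers to three questions.
\begin{itemize}[leftmargin=*]
\item How accurate is a prediction when only $q$ players have been seen?
\item How many phases are needed when the predictions are accurate?
\item What do the inaccurate predictions cost altogether?
\end{itemize}
The lemmas that answer them hold for every $\eta$.

\head{Bounding the prediction error.}
The usual $\ell_1$ bound for a multinomial vector takes a union over $2^k$ sign patterns (see, e.g.,~\cite{WOSVW03}). We assign the signs in order of first appearance, which replaces $k$ by $q$.

\begin{lemma}\label{lem:disc}
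Let $n(u)$ be the vector of counts of the first $u$ items of a sequence drawn from $\mu$, and let $\lambda>0$. With probability at least $1-2^q e^{-\lambda^2/(2R)}$, every $u\le R$ for which $n(u)$ has at most $q$ nonzero entries satisfies $\|n(u)-u\mu\|_1\le2q+\lambda$.
\end{lemma}

A round is \emph{unlucky} if it completes a jump and leaves remainder greater than $2\Delta$. A phase is unlucky if its last round is, and \emph{lucky} otherwise.

\begin{lemma}\label{lem:pred}
Given the history before it, a round with $q^2\le LR$ is unlucky with probability at most $e^{-\sqrt{qR}}$. It can be unlucky only if $q\le R$.
\end{lemma}

\head{Counting the lucky phases.}
Suppose that a lucky phase of capacity $Q$ takes the remainder from $R$ to $R'$. Then
\begin{equation}\label{eq:progress}
R'\le34\min\{Q^{1/4}R^{3/4},\ L^{1/8}R^{7/8}\}.
\end{equation}
This is trivial for the final phase. In any other phase, the last round is completed and has $Q\ge2$. If it starts at remainder $r\le R$, then $R'\le2\Delta\le32\epsilon r+2$. Now~\eqref{eq:progress} follows from $\epsilon^4\le Q/r$ and $\epsilon^4\le\sqrt{(Q/r)(L/Q)}$.

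For a parameter $\Lambda\ge1$, call a phase \emph{fast} if $R'\le34\Lambda^{1/8}R^{7/8}$. By~\eqref{eq:progress},
\begin{equation}\label{eq:fast}
\text{a lucky phase is fast if $\Lambda\ge L$ or $Q^2\le\Lambda R$.}
\end{equation}
Define the \emph{scales} $R_j=\Lambda\cdot2^{2^j}$ for $j\ge0$, and let $J$ be the number of indices with $R_j<N$.

\begin{lemma}\label{lem:fast}
For each $j$, at most $56$ fast phases start at a remainder in $(R_j,R_{j+1}]$.
\end{lemma}

\head{Paying for the unlucky phases.}
We control all failed predictions through a single random variable.

\begin{lemma}\label{lem:mgf}
Let $Y$ be the sum of $\sqrt{qR}$ over the unlucky rounds with $q^2\le LR$. Then $\E[e^{Y/2}]\le e^8$.
\end{lemma}

\head{Proving Theorem~\ref{thm:tail}.}
Correctness was shown above. Put $\tau=\ln(1/\delta)$ and $R^*=4k+\tau^2/k$. By Lemma~\ref{lem:mgf} and Markov's inequality, $Y\le2\tau+16$ with probability at least $1-\delta$. Assume this event. Every phase has $Q\le2k$, and we split the phases into three groups.

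The first group contains the phases whose last round starts at remainder at most $R^*$. All but the first of them start at remainder at most $\min\{N,R^*\}$. By Lemma~\ref{lem:phase}, the group costs
\[
O\big(k\log(2+\min\{N,R^*\}/k)\big)=O\big(k\log(2+\min\{N,\tau\}/k)\big).
\]
The second group contains the other unlucky phases. If the last round of such a phase starts at $r>R^*$, then $Q\le\sqrt{Qr}\sqrt{2k/R^*}$. Their capacities therefore sum to at most
\[
Y\sqrt{2k/R^*}\le(2\tau+16)\,k\sqrt{2/(4k^2+\tau^2)}=O(k).
\]
The remaining phases are lucky and start above $4k$. Take $\Lambda=2k$, so that $R_0=4k$. These phases are fast by~\eqref{eq:fast}. Lemma~\ref{lem:fast} bounds their number by $56J=O(\log\log(4N/k))$, and each costs $O(k)$. \qed

\subsection{Tracking at the Instance-Optimal Cost}

We now allow any $\eta$, and bound the expected cost in terms of $\mu$.

\begin{theorem}\label{thm:mean}
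Let $0\le\eta\le1/e$. On every fixed input sequence, $\LJ(\eta)$ errs with probability at most $\eta$ and costs $O(k\log(2+N/k))$. Under Assumption~\ref{as:iid}, its expected cost is $O(\Lambda+\Phi(\Lambda))$ for every finite $\Lambda\ge\min\{D,L\}$. In particular, it is $O(\Phi(\min\{D,L\}))$.
\end{theorem}

\head{Controlling the sampling jumps.}
Sampling at capacity $q$ is used only when $R<q^2/L$. This keeps the union bound in the next lemma independent of $N$.

\begin{lemma}\label{lem:sample}
On every fixed input sequence, the probability that some round is late is at most $\eta$. The expected total capacity of the unlucky rounds with $q^2>LR$ is $O(1)$.
\end{lemma}

\head{Interpreting $\Phi$.}
We use the elementary estimates
\begin{equation}\label{eq:D}
D\ge1,\qquad \sum_i\min\{1,\mu_iN\}\le2D,\qquad \mathrm{Var}[d]\le D.
\end{equation}
The second follows from $1-e^{-x}\ge\frac12\min\{1,x\}$. The third holds because the indicators that sum to $d$ have nonpositive covariances, as $(1-\mu_i-\mu_j)^N\le(1-\mu_i)^N(1-\mu_j)^N$.

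Let $S_j=\{i\ge2:\mu_iR_j\ge1\}$. These players still expect an item when the remainder is $R_j$. Up to $O(D)$, the quantity $\Phi$ charges each of them one message per scale.

\begin{lemma}\label{lem:scales}
We have $|S_j|\le2D$ for $j<J$, and $\big|\Phi(\Lambda)-D-\sum_{j<J}|S_j|\big|\le2D$.
\end{lemma}

\head{Proving Theorem~\ref{thm:mean}.}
The claims for a fixed input follow from Lemmas~\ref{lem:sample} and~\ref{lem:phase}(b). For the expected cost, we cover the phases by four classes.

\emph{Unlucky phases.} Those that end with a prediction jump have total capacity at most $Y$, and $\E[Y]\le16$ by Lemma~\ref{lem:mgf} and Jensen's inequality. With Lemma~\ref{lem:sample}, the expected cost of this class is $O(1)$.

\emph{Phases that start at remainder at most $R_0=2\Lambda$.} They cost $O(\Lambda)$ by Lemma~\ref{lem:phase}(b).

\emph{Lucky phases that are not fast.} By~\eqref{eq:fast}, these exist only if $\Lambda<L$, in which case $\Lambda\ge D$. They start at $R<Q^2/\Lambda\le4d^2/D$. By Lemma~\ref{lem:phase}(b) they cost $O(d\log(2+4d/D))=O(d+d^2/D)$, which has expectation $O(D)$ by~\eqref{eq:D}.

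\emph{Fast phases that start above $R_0$.} Use Lemmas~\ref{lem:phase}(a) and~\ref{lem:fast}, bounding $d'$ by $d$ in the top interval $(R_{J-1},R_J]$. The cost is $O(d+\sum_{1\le j<J}d'(\lfloor R_j\rfloor))$. Moreover,
\[
\sum_{j<J}\E[d'(\lfloor R_j\rfloor)]\le\sum_{i\ge2}\sum_{j<J}\min\{1,\mu_iR_j\}\le\sum_{j<J}|S_j|+2\sum_i\min\{1,\mu_iN\}.
\]
The last step holds because, for fixed $i$, the terms $\mu_iR_j<1$ at least double with $j$, and none exceeds $\min\{1,\mu_iN\}$. By~\eqref{eq:D} and Lemma~\ref{lem:scales}, the right side is $O(\Phi(\Lambda))$. \qed

\section{Lower Bounds with Known Distribution}

In this section an algorithm may depend on $\mu$, use private and shared random bits, and send messages of any length. Its error probability is taken over both the input and the random bits.

\subsection{A Lower Bound for Every Distribution}

\begin{theorem}\label{thm:lower}
Fix any $\mu$, $N$ and $0\le\eta\le e^{-30}$, and let $\Lambda=\min\{D,L\}$. Every algorithm that errs with probability at most $\eta$ under $\mu$ costs $\Omega(\Phi(\Lambda))$ with probability at least $0.9$.
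\end{theorem}

\noindent\textbf{The challenges.}
Call a player \emph{silent} during a stretch of items if it neither sends nor receives a message there. A worst-case adversary exploits silent players by redirecting items to them. We cannot choose the input. Instead, we modify typical inputs in a way that the coordinator cannot see, and show that the modified inputs are still too likely for the algorithm to err on them. We use two modifications. Both lemmas below assume the hypotheses of the theorem.

\head{Deleting an item.}
If a player is silent for the whole run, deleting one of its items makes the alarm come one item early. This accounts for the term $D$.

\begin{lemma}\label{lem:delete}
With probability at least $24/25$, the cost is at least $D/128$.
\end{lemma}

\head{Inserting items.}
Let \emph{window $j$} consist of the items $N-\lceil R_{j+3}\rceil+1,\dots,N-\lceil R_j\rceil$. In this window, the count of a player of $S_j$ fluctuates widely. If the player is silent, it can therefore usually absorb many more items and stay silent. Inserting such items at $m$ players carries the total past $N$ without an alarm, and lowers the probability of the input only by a factor $e^{O(m)}$. We can afford $m$ up to a small multiple of $L$, which is how $\eta$ enters~\eqref{eq:phi}.

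\begin{lemma}\label{lem:window}
Suppose that $5\le j\le J-4$ and $|S_j|\ge\Lambda2^{-2^j}$. Then the expected number of players of $S_j$ that are silent in window $j$ is at most $|S_j|/50$.
\end{lemma}

\head{Proving Theorem~\ref{thm:lower}.}
Consider the pairs $(i,j)$ such that $j$ satisfies the hypotheses of Lemma~\ref{lem:window} and $i\in S_j$. Let $\Sigma$ be their number. At most eight indices $j<J$ lie outside $[5,J-4]$, and $\sum_j\Lambda2^{-2^j}\le\Lambda\le D$. Lemma~\ref{lem:scales} therefore gives
\[
\Sigma\ge(\Phi(\Lambda)-3D)-16D-D=\Phi(\Lambda)-20D.
\]
By Lemma~\ref{lem:window} and Markov's inequality, with probability at least $24/25$ there are at least $\Sigma/2$ pairs in which Player $i$ is not silent in window $j$. A message involves one player and lies in at most three windows. So the cost is then at least $\Sigma/6$. With Lemma~\ref{lem:delete}, the cost is at least $\max\{\Sigma/6,D/128\}=\Omega(\Phi(\Lambda))$ with probability at least $23/25$. \qed

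\medskip
The constant $e^{-30}$ is immaterial for algorithms that err with probability at most $1/3$ on \emph{every} input. Run a constant number of independent copies, and raise the alarm once a majority have done so. This reduces the error to $e^{-30}$. Hence the optimal expected cost for such algorithms is $\Theta(\Phi(\min\{D,30\}))$.

\subsection{The Hardest Distribution}

Maximizing~\eqref{eq:phi} over $\mu$ gives the trade-off between error and communication.

\begin{corollary}\label{cor:minimax}
Let $N\ge k\ge2$, $0\le\eta\le e^{-30}$ and $K=\min\{k,L\}$. Whether or not $\mu$ is known, the optimal expected cost for the worst $\mu$ is
\[
\Theta\Big(k+k\log^+\frac{\log(N/K)}{\log(2k/K)}\Big).
\]
The uniform distribution attains this order.
\end{corollary}

Our last theorem shows that neither term in Theorem~\ref{thm:tail} can be improved.

\begin{theorem}\label{thm:taillower}
Let $N\ge k\ge2$ and $0<\delta\le1/2$, and let $\mu$ be uniform. Every algorithm with error probability zero costs $\Omega(\Gamma(\delta))$ with probability greater than $\delta$.
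\end{theorem}

\section{Conclusion}

For independent arrivals, the expected message complexity of DT is $\Theta(\Phi(\min\{D,\ln(1/\eta)\}))$, for every distribution and every $\eta\le e^{-30}$. One algorithm attains it without being told the distribution, and retains the $\CMY$ bound on arbitrary inputs. Its error-free version replaces the high-probability bound of~\cite{WGZ20} by the optimal bound $\Theta(\Gamma(\delta))$. We have not optimized the constants or evaluated the algorithm experimentally.

\appendix
\section{Proofs of Lemmas and Theorems}\label{app}

We use three standard facts. For the first two, see~\cite{McD98}.

\begin{fact}[Chernoff bounds]\label{f:ch}
If $X$ is binomial with mean $\nu>0$ and $a>0$, then $\Pr[X\le\nu-a]\le e^{-a^2/(2\nu)}$ and $\Pr[X\ge\nu+a]\le e^{-a^2/(2(\nu+a))}$.
\end{fact}

\begin{fact}[Maximal Azuma--Hoeffding inequality]\label{f:az}
Let $W(0)=0,W(1),\dots,W(R)$ be a martingale in which each increment, given the past, lies in an interval of length $2$. Then $\Pr[\max_uW(u)\ge\lambda]\le e^{-\lambda^2/(2R)}$ for $\lambda>0$.
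\end{fact}

\begin{fact}\label{f:pt}
A binomial variable with variance $\sigma^2>0$ takes each value with probability at most $1/\sigma$.
\end{fact}

Fact~\ref{f:pt} follows by Fourier inversion, since the characteristic function has modulus at most $e^{-2\sigma^2\theta^2/\pi^2}$ on $[-\pi,\pi]$.

\head{Proof of Lemma~\ref{lem:phase}.}
The capacities in a phase sum to less than $2Q$, so the phase costs $O(Q)$. It ends with the alarm or with a completed round, so it at least halves the remainder. If $Q=1$, Property 2 shows that the phase is final. If $Q\ge2$, the round of capacity $Q/2$ was aborted and left a positive remainder. Thus $Q/2+1$ distinct players occur among the items $N-R+1,\dots,N$, and $d'(R)\ge Q/2$. This proves (a).

By (a), the phases in (b) have total capacity at most $2\sum_{h\ge0}\min\{a,r2^{-h}\}$. This is both $O(r)$ and $O(a\log(2+r/a))$. \qed

\head{Proof of Lemma~\ref{lem:disc}.}
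Let $X_v$ be the player that receives item $v$. Fix $\sigma\in\{-1,1\}^q$. Set $f_v(i)=\sigma_r$ if $i$ is the $r$-th distinct player in $X_1,\dots,X_{v-1}$ for some $r\le q$, and $f_v(i)=-1$ otherwise. Since $f_v$ is determined by the past,
\[
W_\sigma(u)=\sum_{v\le u}\sum_if_v(i)\big(\one[X_v=i]-\mu_i\big)
\]
is a martingale to which Fact~\ref{f:az} applies. Except with probability $2^qe^{-\lambda^2/(2R)}$, we have $W_\sigma(u)\le\lambda$ for all $\sigma$ and all $u\le R$.

Suppose that at most $q$ players occur among the first $u$ items. Split
\[
n_i(u)-u\mu_i=\sum_{v\le u}\big(\one[X_v=i]-\mu_i\big)=A_i+A_i',
\]
where $A_i$ contains the terms up to and including the first occurrence of $i$, or all terms if $i$ does not occur. If $i$ occurs, then $A_i\le1$, so $|A_i|\le2-A_i$. Otherwise $|A_i|=-A_i$ and $A'_i=0$. Choose $\sigma$ so that each occurring player gets the sign of its $A'_i$. Then
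\[
\|n(u)-u\mu\|_1\le2q+\sum_i\big(-A_i+|A'_i|\big)=2q+W_\sigma(u)\le2q+\lambda,
\]
as required. \qed

\head{Proof of Lemma~\ref{lem:pred}.}
Here $\epsilon=(q/R)^{1/4}$. By~\eqref{eq:jump}, no jump occurs unless $\epsilon<1/32$. So assume this, which implies $q\le R$. A round starts at a stopping time, and hence its items are fresh draws from $\mu$. Apply Lemma~\ref{lem:disc} to them with $\lambda=2\epsilon R$. The failure probability is at most $2^qe^{-2\sqrt{qR}}\le e^{-\sqrt{qR}}$.

Suppose that the conclusion of that lemma holds and that the round is unlucky. Then the jump returns after $v<t$ items, with count vector $y$, and at most $q$ players have appeared in the round. Write $\xi(u)=n(u)-u\mu$. Since $v\le w$ and $w+v\le R$,
\[
\Big\|y-\frac vwc\Big\|_1=\Big\|\xi(w+v)-\Big(1+\frac vw\Big)\xi(w)\Big\|_1\le3(2q+\lambda).
\]
We have $b_i\ge vc_i/w-1$, and at most $q$ of the $y_i$ are nonzero. Therefore
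\[
H\le q+3(2q+\lambda)=7\epsilon^4R+6\epsilon R<8\epsilon R\le\Delta/2.
\]
This contradicts Lemma~\ref{lem:watch}. \qed

\head{Proof of Lemma~\ref{lem:fast}.}
Let $z=\log(R/\Lambda)$, which never increases. A fast phase that is not final changes $z$ to some $z'\le\min\{z-1,\,7z/8+6\}$. Hence $z-z'\ge\max\{1,\,z/8-6\}\ge z/56$. The phases in question start with $z\in(2^j,2^{j+1}]$. Their starting values are thus more than $2^j/56$ apart, in an interval of length $2^j$. \qed

\head{Proof of Lemma~\ref{lem:mgf}.}
For $r\in\{1,\dots,N\}$, at most one round starts at remainder $r$. Let $Y_r$ be its contribution to $Y$, with $Y_r=0$ if there is no such round. By Lemma~\ref{lem:pred}, given the history of all rounds that start above $r$, the expectation of $e^{Y_r/2}$ is at most $1+e^{-\sqrt r/2}$. Taking conditional expectations one after another gives
\[
\E[e^{Y/2}]\le\prod_{r\ge1}\big(1+e^{-\sqrt r/2}\big)\le\exp\Big(\int_0^\infty e^{-\sqrt x/2}\,dx\Big)=e^8,
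\]
as claimed. \qed

\head{Proof of Lemma~\ref{lem:sample}.}
Assume $\eta>0$, and condition on the history before a sampling jump. Here $\epsilon=(L/q)^{1/4}$, so $q>L$ by~\eqref{eq:jump}. If $t\le q$, the jump ends after exactly $t$ items unless it is aborted earlier. The round is then neither late nor unlucky.

Otherwise let $p=q/t$, and attach a sampling coin to every future item. A late round requires fewer than $q$ successes among the first $t+\Delta$ coins. An unlucky round requires $t>\Delta$ and at least $q$ successes among the first $t-\Delta$ coins. The respective means are $q+p\Delta$ and $q-p\Delta$. By Fact~\ref{f:ch} and~\eqref{eq:jump}, each event has probability at most
\[
\exp\Big(-\frac{q\Delta^2}{2t(t+\Delta)}\Big)\le\exp\Big(-\frac{2q\Delta^2}{R^2}\Big)\le e^{-512\sqrt{Lq}}\le\eta\,e^{-511\sqrt q}.
\]
A sampling jump at capacity $q$ requires $R<q^2$. Between the starts of two rounds of capacity $q$, some round is completed and the remainder is at least halved. So there are at most $2\log q+1\le2q$ such jumps. The probability of a late round is thus at most $\eta\sum_{q\ge1}2qe^{-511\sqrt q}\le\eta$. The expected total capacity of the unlucky ones is at most $\sum_{q\ge1}2q^2e^{-511\sqrt q}=O(1)$. \qed

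\head{Proof of Lemma~\ref{lem:scales}.}
A player with $\mu_iN\le1$ lies in no $S_j$ with $j<J$, and its term in the sum in~\eqref{eq:phi} is zero. By~\eqref{eq:D}, there are at most $2D$ other players. For such a player $i\ge2$, put $\alpha_i=\log\max\{2,1/(\Lambda\mu_i)\}\ge1$. The conditions $j<J$ and $i\in S_j$ together say that $\alpha_i\le2^j<\log(N/\Lambda)$. The number of these $j$ differs from $\log^+(\log(N/\Lambda)/\alpha_i)$ by at most one. \qed

\head{Proof of Lemma~\ref{lem:delete}.}
Let $Z$ be the number of players that receive an item but are silent for the whole run, including any initial exchange. The cost is at least $d-Z$. For a string $a$ of players, let $P(a)$ be its probability under $\mu$, and let $n_i(a)$ be the number of occurrences of $i$.

Fix the random bits. Let $a$ be an input of length $N$ on which the algorithm is correct, and let $u$ be a position that holds a silent player $i$. Delete position $u$ to get $a'$. The messages on $a'$ are the same as on $a$: Player $i$ stays silent with one item fewer, and no other party sees any difference. So $a'$ belongs to the set $\mathcal B$ of strings of length $N-1$ on which an alarm is raised.

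Now $Z(a)$ is the sum of $1/n_{a_u}(a)$ over these positions $u$. Also $P(a)=\mu_iP(a')$, and $(a',i,u)$ determines $a$. Hence
\[
\sum_{a\text{ correct}}P(a)Z(a)\le\sum_{a'\in\mathcal B}P(a')G(a'),\qquad\text{where }G=\sum_iG_i,\quad G_i=\frac{N\mu_i}{n_i+1}.
\]
Here $n_i\sim\Bin(N-1,\mu_i)$. Shifting the index in the binomial sum gives $\E[G_i]=1-(1-\mu_i)^N$ and
\[
\E[G_i^2]\le2\,\E\Big[\frac{N(N+1)\mu_i^2}{(n_i+1)(n_i+2)}\Big]=2\Pr[\Bin(N+1,\mu_i)\ge2]\le2\,\E[G_i].
\]
For $j\ne i$, given $n_i$, the count $n_j$ is binomial with $N-1-n_i$ trials. Thus $\E[G_j\mid n_i]$ is nondecreasing in $n_i$, while $G_i$ is nonincreasing. So $\mathrm{Cov}(G_i,G_j)\le0$, and $\E[G^2]\le D^2+2D\le3D^2$.

Average over the random bits. An alarm within $N-1$ items has probability at most $\eta$, so the Cauchy--Schwarz inequality gives $\E[Z\cdot\one[\text{correct}]]\le\sqrt{3\eta}\,D$. Consequently
\[
\Pr[Z\ge D/128]\le\eta+128\sqrt{3\eta}<1/50.
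\]
If $D\le64$, then $d\ge D/64$ always. Otherwise Chebyshev's inequality and~\eqref{eq:D} give $\Pr[d<D/64]\le(64/63)^2/D<1/50$. So $d-Z\ge D/128$ with probability at least $24/25$. \qed

\head{Proof of Lemma~\ref{lem:window}.}
Write $S=S_j$ and $\rho=2^{2^j}\ge2^{32}$, so that $R_j=\Lambda\rho$ and $R_{j+3}=\Lambda\rho^8<N$. The window ends at remainder $V=\lceil\Lambda\rho\rceil\le2\Lambda\rho$ and has length $T\ge\Lambda\rho^8/2$. Set
\[
h=\rho^3,\qquad m=\lceil V/h\rceil,\qquad x_i=\mu_iT.
\]
Then $m-1\le2\Lambda/\rho^2$. For $i\in S$ we have $x_i\ge\rho^7/2$, and $\mu_i\le1/2$ because $i\ge2$.

\emph{Step 1: silent players usually have room to spare.}
Let $\omega$ consist of the random bits and the items before the window. Define the \emph{headroom} $g_i\in\{0,1,\dots,\infty\}$ as the largest number of further items that Player $i$ would accept without sending a message, if it received no message. Taken at the start of the window, $g_i$ is a function of $\omega$. The count $y_i\sim\Bin(T,\mu_i)$ of the player in the window is independent of $\omega$. Call $i\in S$ \emph{loose} if it is silent in the window and
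\[
y_i+h\le g_i,\qquad y_i\le x_i(1+1/h).
\]
A silent player has $y_i\le g_i$. If it is not loose, then either $y_i$ takes one of $h$ values determined by $\omega$, or $y_i>x_i+x_i/h$. Fact~\ref{f:pt} and Chebyshev's inequality give
\begin{equation}\label{eq:notloose}
\Pr[i\text{ is silent but not loose}]\le h\sqrt{2/x_i}+h^2/x_i\le4/\sqrt\rho.
\end{equation}

\emph{Step 2: $m$ loose players lead to errors.}
Let $\mathcal E$ be the event that no alarm is raised by the end of the window. We claim that for every fixed $M\subseteq S$ of size $m$,
\begin{equation}\label{eq:insert}
\Pr[\mathcal E\text{ and all players of }M\text{ are loose}]\le e^{2m}\eta.
\end{equation}
Fix $\omega$, and let $\mathcal A$ be the set of window strings for which this event holds. Let $\mathcal A'$ be the set of strings of length $T+mh$ obtained from a string of $\mathcal A$ by inserting $h$ copies of every $i\in M$ at arbitrary positions.

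By induction along the string, the insertions change no message. Indeed, a player $i\in M$ still receives no message and gets at most $g_i$ items, so it sends none. Every other party sees the same history as before. Thus no alarm is raised during the first $N-V+mh\ge N$ items, and $P(\mathcal A')\le\Pr[\text{error}\mid\omega]$.

We compare $P(\mathcal A)$ with $P(\mathcal A')$ by marking the inserted items. Each $a\in\mathcal A$ yields
\[
\frac{(T+mh)!}{T!\,(h!)^m}\ge\frac{T^{mh}}{(h!)^m}
\]
marked strings, whose underlying strings each have probability $P(a)\prod_{i\in M}\mu_i^h$. A marked string determines $a$. A string of $\mathcal A'$ contains at most $x_i(1+1/h)+h$ copies of each $i\in M$, so it underlies at most $\prod_{i\in M}\big((x_i(1+1/h)+h)^h/h!\big)$ marked strings. Summing the probabilities over the marked strings in these two ways gives
\[
P(\mathcal A)\le P(\mathcal A')\prod_{i\in M}\Big(1+\frac1h+\frac h{x_i}\Big)^h\le P(\mathcal A')\prod_{i\in M}e^{1+h^2/x_i}\le e^{2m}P(\mathcal A').
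\]
Averaging over $\omega$ proves~\eqref{eq:insert}.

\emph{Step 3: few players are loose.}
Let $\mathcal F$ be the event that $\mathcal E$ holds and at least $|S|/100$ players are loose. Since $|S|\ge\Lambda/\rho>0$, we have $m-1\le2|S|/\rho\le|S|/200$, and in particular $m\le|S|$. Draw $M$ from $S$ uniformly, without replacement and independently of everything else. On $\mathcal F$, all its members are loose with probability at least $200^{-m}$. By~\eqref{eq:insert},
\[
\Pr[\mathcal F]\le(200e^2)^m\eta\le e^{8m}\eta\le e^8\sqrt\eta.
\]
The last step is trivial for $\eta=0$, and otherwise uses $8m\le8+16\Lambda/\rho^2\le8+L/2$. The event $\mathcal E$ fails with probability at most $\eta$. Together with~\eqref{eq:notloose}, this bounds the expected fraction of silent players in $S$ by
\[
4/\sqrt\rho+1/100+\eta+e^8\sqrt\eta<1/50,
\]
which proves the lemma. \qed

\head{Proof of Corollary~\ref{cor:minimax}.}
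For the upper bound, apply Theorem~\ref{thm:mean} with $\Lambda=K$, and note that $D,K\le k$. Since $\mu_i\le1/i$, the $i$-th denominator in~\eqref{eq:phi} is at least $a_i=\log\max\{2,i/K\}\ge1$. Moreover,
\[
\log(2k/K)\le a_i+\log(2k/i)\le a_i\big(1+\log(2k/i)\big).
\]
So the $i$-th term is at most $\log^+\frac{\log(N/K)}{\log(2k/K)}+\log(1+\log(2k/i))$. The second summands add up to $O(k)$.

For the lower bound, let $\mu$ be uniform. Then $k/2\le D\le k$, so $\Lambda=\min\{D,L\}$ lies in $[K/2,K]$. Every numerator in~\eqref{eq:phi} is at least $\log(N/K)$, and every denominator is at most $\log(2k/K)$. Now apply Theorem~\ref{thm:lower}. \qed

\head{Proof of Theorem~\ref{thm:taillower}.}
It suffices to prove the bound for whichever term of~\eqref{eq:gamma} is larger. For uniform $\mu$ we have $k/2\le D\le k$, so
\[
\Phi(D)\ge k/2+(k-1)\log^+\log(N/k)=\Omega(k\log\log(4N/k)).
\]
Theorem~\ref{thm:lower} gives this cost with probability at least $0.9>\delta$. Let $\tau=\ln(1/\delta)$. If $\min\{N,\tau\}<100k$, the second term is $O(k)$ and we are done. Otherwise put $r=\min\{N,\lfloor\tau/3\rfloor\}$.

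Every input has positive probability, so almost every choice of the random bits gives an algorithm that is correct on all inputs. Fix such a choice, and fix the first $N-r$ items. Let $m=\lfloor(k+1)/3\rfloor$. Then $k/4\le m\le k/2$ and $k-m+1\ge2m$.

Consider a moment with remainder $R\ge2k$, and define the headrooms $g_i$ at that moment as in the proof of Lemma~\ref{lem:window}. Their sum is less than $R$, since otherwise $R$ more items could arrive without any message. Hence the $m$ smallest headrooms are each less than $R/(2m)$. Let $h=\lceil R/(2m)\rceil$. Call the block of the next $mh$ items \emph{forcing} if it gives exactly $h$ items to each of these $m$ players. A forcing block causes at least $m$ messages. Its length satisfies $mh\le R/2+m\le3R/4$, and its conditional probability is
\[
\frac{(mh)!}{(h!)^m}\,k^{-mh}\ge\Big(\frac{m}{ek}\Big)^{mh}\ge(4e)^{-mh}.
\]
Starting from remainder $r$, require one forcing block after another until the remainder falls below $2k$. The blocks have total length at most $r$, so all of them are forcing with probability at least $(4e)^{-r}>e^{-\tau}=\delta$. Each block leaves at least a quarter of the remainder, so there are at least $\log_4(r/(2k))$ blocks. They cause $\Omega(k\log(2+\min\{N,\tau\}/k))$ messages. \qed

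\end{document}
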